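# Rate-Optimal Data Valuation Approximation in Federated Learning: An Interpolation-based Approach

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Shapley value (SV) is widely used to reward clients in federated learning (FL), but its definition involves one trained model for every combination of clients. Wei et al. proposed IPSS, which evaluates only small combinations. For linear regression with $n$ clients holding $t$ samples each, they bounded its relative bias by $O(\frac{n-k}{knt})$ when the budget covers all combinations of at most $k$ clients. We improve both the error measure and the rate. Our algorithm, SNSI, evaluates the smallest and largest combinations and interpolates the rest after normalizing by combination size. With $2n+2$ evaluations, its expected absolute error on the realized data values is $O(t^{-3/2})$. With $2\sum_{j\le k}\binom nj$ evaluations, the error is $O(t^{-k-1/2})$. We prove matching lower bounds in the same Gaussian model. They hold for linear estimators in every dimension, and for all adaptive randomized algorithms when the dimension is at least the budget. Some dimension condition is necessary: in fixed dimension, $O(n)$ utilities determine the exact SV almost surely.

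## I. Introduction

In cross-silo FL, several institutions train a joint model and must agree on what each dataset contributed. The SV gives a principled answer, but it depends on $2^n$ utilities, each requiring a training run. The practical question is how accurate a valuation can be with $\gamma\ll2^n$ runs.

Wei et al. [1] study this question for FL linear regression. Their algorithm IPSS discards large combinations, and their main theorem bounds the resulting relative bias by $O(\frac{n-k}{knt})$. This guarantee has two limitations.

*Limitation 1: Only the bias is controlled.* The clients in the model are exchangeable, so even an equal split of the total utility has zero bias. A guarantee that distinguishes clients must concern the datasets they actually hold.

*Limitation 2: A larger budget does not improve the rate in $t$.* The bound has order $1/t$ for every $k<n$. Recent rules that are exact for games of bounded interaction order [3], [4] do not apply directly, because an FL utility depends on *averages* over clients, and division by the combination size creates interactions of all orders. We show that the end-layer rules of [3] also have error $\Omega(1/t)$.

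We address both limitations with *Size-Normalized Stratified Interpolation* (SNSI). Like IPSS, it uses only utility values. Our contributions are as follows.

- We give an interpolation framework with a general error bound (Theorem 1), which also covers smooth models with non-identical clients (Corollary 1).
- In the model of [1], we prove that $m$ strata give realized relative error at most $t^{-1}(C(d+m)/t)^{(m-1)/2}$ in dimension $d$, uniformly in $n$ (Theorem 2).
- We prove that this exponent of $t$ is optimal, and we determine the budget needed for each fixed exponent up to a factor $1+O(1/n)$ (Theorem 3).
- We show that $O(nd^2\log(2d))$ utilities determine the exact SV, so the lower bound for nonlinear algorithms needs a condition on $d$ (Theorem 4).

**Table I.** Error as $t\to\infty$, for fixed $d$ and fixed, sufficiently large $n$. Here $B_k=\sum_{j=0}^k\binom nj$. Optimality is in the sense of Theorem 3.

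| Budget $\gamma$ | IPSS (bias) | SNSI (realized error) | No better rate while |
|---|---|---|---|
| $2n+2$ | $t^{-1}$ | $t^{-3/2}$ | $\gamma<(n^2+n+2)/2$ |
| $(n^2+3n+4)/2$ | $t^{-1}$ | $t^{-2}$ | $\gamma<n^2-n+2$ |
| $n^2+n+2$ | $t^{-1}$ | $t^{-5/2}$ | $\gamma<B_3$ |
| $2B_k$ | $t^{-1}$ | $t^{-k-1/2}$ | $\gamma<B_{k+1}$ |

Sec. II states the problem and Sec. III develops the framework. Secs. IV and V prove the upper and lower bounds. Sec. VI discusses related work and Sec. VII concludes.

## II. Problem Statement

### A. Preliminary and Problem Definition

Let $N=\{1,\dots,n\}$ with $n\ge3$. For client-indexed quantities $z_j$ and nonempty $S\subseteq N$, write $z_S=|S|^{-1}\sum_{j\in S}z_j$. Matrix norms are operator norms. The letter $C$ denotes an absolute constant that may change between occurrences.

**Definition 1 (FL linear regression [1], [2]).** Client $j$ holds $X_j\in\mathbb R^{t\times d}$, with standard Gaussian entries, and labels $X_j\theta^*+\zeta_j$. The noise entries are identically distributed with mean zero and variance $\sigma^2>0$. All feature and noise entries are independent. A combination $S$ fits least squares to its pooled data, and its utility is the negative excess test MSE. With $A_j=X_j^\top X_j/t$ and $b_j=X_j^\top\zeta_j/t$, this is
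$$U(S)=-\|\hat\theta_S-\theta^*\|^2=-b_S^\top A_S^{-2}b_S .$$
We set $U(\emptyset)=-m_0$. As in [1], the initial error $m_0$ is at least $\sigma^2d$, the expected error after training on $d+2$ samples.

**Definition 2 (Budgeted data valuation).** The data value of client $i$ is
$$\phi_i=\phi_i(U)=\frac1n\sum_{S\subseteq N\setminus\{i\}}\frac{U(S\cup\{i\})-U(S)}{\binom{n-1}{|S|}} .$$
An algorithm with budget $\gamma$ accesses the data through at most $\gamma$ exact utilities and returns $\hat\phi_1,\dots,\hat\phi_n$. As in [1], $U(\emptyset)$ always counts as one evaluation. The algorithm is *linear* if its outputs are affine in the evaluated utilities, with combinations and coefficients chosen, possibly at random, independently of the data.

**Remarks.** IPSS, stratified sampling and permutation sampling are linear. Since $\mathbb EU(S)=-\sigma^2d/(t|S|-d-1)$ [2], for $t\ge d+2$ we have
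$$\mathbb E\phi_i=\frac1n\Big(m_0-\frac{\sigma^2d}{nt-d-1}\Big)\ge\frac{\sigma^2d}{2n}.\tag{1}$$

### B. The Guarantee for IPSS

Let $k^*=\max\{k:B_k\le\gamma\}$. Theorem 3 of [1] states that, for constant $d$, IPSS satisfies
$$\frac{|\mathbb E\hat\phi_i-\mathbb E\phi_i|}{\mathbb E\phi_i}=O\Big(\frac{n-k^*}{k^*nt}\Big).\tag{2}$$
We bound the larger quantity $\mathbb E|\hat\phi_i-\phi_i|/\mathbb E\phi_i$.

## III. Stratified Interpolation based Framework

### A. Identifying the Dependence on Combination Size

A *game* is a real function on subsets of $N$. For a game $u$ and $1\le s\le n-1$, define the *contrast*
$$a_i(u,s)=\operatorname*{avg}_{|S|=s,\ i\in S}u(S)-\operatorname*{avg}_{|S|=s,\ i\notin S}u(S).$$
Grouping the terms of Definition 2 by size gives a known identity [5], [8]:
$$\phi_i(u)=\frac1n\Big(u(N)-u(\emptyset)+\sum_{s=1}^{n-1}a_i(u,s)\Big).\tag{3}$$

Let $x_j(S)=\mathbf 1[j\in S]$ and $x_T=\prod_{j\in T}x_j$. For $p\ge1$, define
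$$V_p=\operatorname{span}\{\,S\mapsto x_T(S)/|S|^p\ :\ 1\le|T|\le p\,\},$$
where every game has value $0$ at $\emptyset$. Multiplying numerator and denominator by $|S|=\sum_jx_j$ shows that $V_p\subseteq V_{p+1}$. Hence every polynomial of degree at most $p$ in an average $z_S$ agrees on nonempty sets with a game in $V_p$. The space $V_n$ contains all games that vanish at $\emptyset$.

**Lemma 1.** *If $u\in V_p$, then $s^pa_i(u,s)$ is a polynomial in $s$ of degree at most $p-1$.*

*Proof.* It suffices to take $u=x_T/|S|^p$ with $r=|T|\le p$. Write $(s)_r$ for the falling factorial. If $i\in T$, then $s^pa_i(u,s)=(s-1)_{r-1}/(n-1)_{r-1}$. If $i\notin T$, then
$$s^pa_i(u,s)=\frac{(s-1)_r-(s)_r}{(n-1)_r}=-\frac{r\,(s-1)_{r-1}}{(n-1)_r}.$$
Both have degree $r-1$. ∎

### B. The SNSI Algorithm

**Main Idea.** By Lemma 1, any $m$ strata determine the contrasts of a game in $V_m$. We use the $m$ cheapest strata, which lie at the two ends. Together with $\emptyset$ and $N$, they cost
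$$\Gamma_m=B_{\lceil m/2\rceil}+B_{\lfloor m/2\rfloor}$$
evaluations. These are the combinations used by the end-layer rules of [3]. The difference lies in the weights.

**Algorithm 1 (SNSI).** *Input:* a utility $U$ and a budget $\gamma\ge2n+2$.

1. Let $m$ be the largest integer with $m\le n-1$ and $\Gamma_m\le\gamma$. Put $\alpha=\lceil m/2\rceil$, $\beta=\lfloor m/2\rfloor$ and $J=\{1,\dots,\alpha\}\cup\{n-\beta,\dots,n-1\}$.
2. Evaluate $U(S)$ for all $S$ with $|S|\in J\cup\{0,n\}$.
3. For $j\in J$, compute
$$w_j=\sum_{s=1}^{n-1}\Big(\frac js\Big)^mL_j(s),\qquad L_j(s)=\prod_{l\in J\setminus\{j\}}\frac{s-l}{j-l}.$$
4. Return $\hat\phi_i=\frac1n\big(U(N)-U(\emptyset)+\sum_{j\in J}w_j\,a_i(U,j)\big)$ for each $i$.

Thus SNSI replaces $s^ma_i(U,s)$ in (3) by its polynomial interpolant on $J$. It is linear and symmetric. Its outputs sum to $U(N)-U(\emptyset)$, because $\sum_ia_i(U,s)=0$.

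**Example 1.** Let $n=4$ and $\gamma=10$, so that $m=2$ and $J=\{1,3\}$. Take $U(S)=-b_S^2$ with $b=(0,6,12,18)$. The observed contrasts of client 1 are $168$ and $232/3$. SNSI estimates the missing contrast by $\frac18\cdot168+\frac98\cdot\frac{232}3=108$, which is exact. Interpolating without the factor $s^2$ gives about $122.7$.

### C. Error Bound for the Framework

The weights on the largest strata can grow polynomially with $n$. The next theorem shows that this growth does not enter the error bound.

**Theorem 1.** *Let $2\le m\le n-1$. Suppose that a random game satisfies $U=u+\sum_{p=m+1}^{2m}u_p$ on nonempty sets, where $u\in V_m$, $u_p\in V_p$ for $p<2m$, and $u_{2m}$ is arbitrary. If $\mathbb E|a_i(u_p,s)|\le K_ps^{-p/2}$ for all $p$ and $s$, then*
$$\mathbb E|\hat\phi_i-\phi_i|\le\frac{C^m}{n}\sum_{p=m+1}^{2m}K_p .$$

*Proof.* For a sequence $a$, put
$$\hat a(s)=s^{-m}\sum_{j\in J}j^ma(j)L_j(s),\qquad \mathcal E(a)=\sum_{\alpha<s<n-\beta}\big(\hat a(s)-a(s)\big).$$
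By (3), $n(\hat\phi_i-\phi_i)=\mathcal E(a_i(U,\cdot))$. By Lemma 1, $u$ contributes zero. It remains to show that $\mathbb E|\mathcal E(a)|\le C^mK_p$ for each $a=a_i(u_p,\cdot)$.

*Case 1: $p=2m$.* Fix $\alpha<s<n-\beta$.

If $j\le\alpha$, the $\alpha-1$ factors of $L_j(s)$ from small nodes have modulus at most $s$, and the others have modulus at most $1$.

If $j\ge n-\beta$, then $j>n/2$. The $\alpha$ factors from small nodes are at most $s/j\le2s/n$. The other $\beta-1\le\alpha-1$ factors have modulus at most $n$.

In both cases $|L_j(s)|\le2^\alpha s^{\alpha-1}$. Since $\mathbb E|j^ma(j)|\le K_{2m}$ and $\beta\ge1$,
$$\mathbb E|\mathcal E(a)|\le K_{2m}(1+m2^\alpha)\sum_{s\ge2}s^{-\beta-1}\le C^mK_{2m}.$$

*Case 2: $m<p<2m$.* Put $q=\min(p,n-1)$. There is a polynomial $g(y)=\sum_{l<q}c_ly^l$ with $g(1/s)=s\,a(s)$ for $1\le s\le n-1$. This follows from Lemma 1 if $q=p$, and from interpolation otherwise. Lagrange's formula gives
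$$g(y)=\sum_{j=1}^q j\,a(j)\prod_{1\le l\le q,\ l\ne j}\frac{j(ly-1)}{l-j}.$$
The absolute values of the coefficients of the $j$-th product sum to
$$\frac{j^{q-1}(q+1)!}{(j+1)\,(j-1)!\,(q-j)!}\le(q+1)\binom qj j^{q-1}.$$
Therefore
$$\sum_l\mathbb E|c_l|\le(p+1)2^pp^{p/2}K_p\le C^mm^mK_p.\tag{4}$$

Now $s\,\hat a(s)$ is a polynomial in $1/s$ of degree less than $m$, and it interpolates $g$ at the points $1/j$, $j\in J$. By the interpolation remainder formula on $[0,1]$, the error for $y^l$ at $y=1/s$, where $\alpha<s<n-\beta$, is at most
$$\binom lm\prod_{j\in J}\Big|\frac1s-\frac1j\Big|\le\frac{4^m}{\alpha!\,s^\beta}.$$
Also, $\alpha!\ge(\alpha/e)^\alpha$ and $\alpha\ge m/2$ give
$$\sum_{s>\alpha}\frac1{\alpha!\,s^{\beta+1}}\le\frac1{\alpha!\,\alpha^\beta}\le\Big(\frac{2e}m\Big)^m.$$
This cancels the factor $m^m$ in (4), so $\mathbb E|\mathcal E(a)|\le C^mK_p$. ∎

## IV. Theoretical Analysis of the SNSI Algorithm

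### A. FL Linear Regression

**Lemma 2.** *Let $X$ be a $\nu\times d$ standard Gaussian matrix, where $\nu\ge16(d+m)$ and $m\ge2$. Then $A=X^\top X/\nu$ satisfies*
$$\big(\mathbb E\|I-A\|^{4m}\big)^{1/(4m)}\le C\sqrt{(d+m)/\nu},\qquad \mathbb E\|A^{-1}\|^2\le C.$$

*Proof.* By [15, Theorem II.13], each of the events $s_{\max}(X)>\sqrt\nu+\sqrt d+r$ and $s_{\min}(X)<\sqrt\nu-\sqrt d-r$ has probability at most $e^{-r^2/2}$. So the largest deviation $\delta$ of a singular value of $X/\sqrt\nu$ from $1$ has $L^{8m}$ norm at most $C\sqrt{(d+m)/\nu}$. The first claim follows from $\|I-A\|\le2\delta+\delta^2$.

The same tail bound gives $\Pr(\|A^{-1}\|>4)\le e^{-\nu/32}$. Each diagonal entry of $A^{-1}$ is distributed as $\nu/\chi^2_{\nu-d+1}$, whose $L^4$ norm is at most $\nu/(\nu-d-7)\le2$. Since $\|A^{-1}\|\le\operatorname{tr}A^{-1}$, Hölder's inequality gives
$$(\mathbb E\|A^{-1}\|^2)^{1/2}\le4+2d\,e^{-\nu/128}\le C.\qquad∎$$

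**Theorem 2 (Main theorem).** *There is an absolute constant $C$ with the following property. In the model of Definition 1, let $\gamma\ge2n+2$, let $m\ge2$ be as in Algorithm 1, and let $t\ge C(d+m)$. Then for every client $i$, SNSI satisfies $\mathbb E\hat\phi_i=\mathbb E\phi_i$ and*
$$\frac{\mathbb E|\hat\phi_i-\phi_i|}{\mathbb E\phi_i}\le\frac1t\Big(\frac{C(d+m)}t\Big)^{(m-1)/2}.$$

*Proof.* Since $\mathbb EU(S)$ depends only on $|S|$, all contrasts have mean zero. This proves the first claim.

Fix $S$ with $|S|=s$. Put $\nu=st$, $A=A_S$, $b=b_S$ and $\Delta=I-A$. Differentiating the finite geometric series gives the identity
$$A^{-2}=\sum_{p=2}^{2m}H_p,$$
where
$$H_p=(p-1)\Delta^{p-2}\ \ (p<2m),\qquad H_{2m}=\Delta^{2m-2}\big((2m-2)A^{-1}+A^{-2}\big).$$
Let $u_p(S)=-b^\top H_pb$. For $p<2m$, this is a polynomial of degree $p$ in the averages $(A_S,b_S)$, so $u_p\in V_p$. Thus $U$ has the form required by Theorem 1, with $u=\sum_{p\le m}u_p$.

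Each $H_p$ is symmetric and commutes with $A$, so $|u_p(S)|\le\|H_pA\|\,b^\top A^{-1}b$. Conditionally on the features, $b^\top A^{-1}b$ has mean $\sigma^2d/\nu$. Moreover,
$$\|H_pA\|\le2m\|\Delta\|^{p-2}\big(1+\|A\|+\|A^{-1}\|\big).$$
By Cauchy–Schwarz and Lemma 2,
$$\mathbb E|u_p(S)|\le Cm\,\frac{\sigma^2d}{t}\Big(\frac{C(d+m)}t\Big)^{(p-2)/2}s^{-p/2}.$$
A contrast is a difference of two averages, so it obeys twice this bound. The resulting constants $K_p$ are nonincreasing in $p$ when $t\ge C(d+m)$. Theorem 1 now gives
$$\mathbb E|\hat\phi_i-\phi_i|\le C^mm^2\,\frac{\sigma^2d}{nt}\Big(\frac{C(d+m)}t\Big)^{(m-1)/2}.$$
Divide by (1). Since $m\ge2$, the factor $2C^mm^2$ can be absorbed into the constant inside the power. ∎

**Approximation Error Analysis.** We compare Theorem 2 with (2) at the same budget, for fixed $d$ and $k^*$.

- Every budget $\gamma\ge2n+2$ gives error $O(t^{-3/2})$ or better.
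- If $k^*\ge1$ and $2B_{k^*}\le\gamma<2^n$, then $m=2k^*$ and the error is $O(t^{-k^*-1/2})$.
- If $2\le k^*\le(n+1)/3$, then $\gamma\ge B_{k^*}\ge2B_{k^*-1}$. So the error is $O(t^{-k^*+1/2})$ even at the smallest budget with that $k^*$.

**Time Complexity Analysis.** Let one evaluation take time $\tau$. The contrasts need $O(n\gamma)$ arithmetic operations and the weights need $O(nm^2)$. When training dominates, the total is $O(\tau\gamma)$, as for IPSS.

### B. Smooth Models with Non-identical Clients

**Corollary 1.** *Let $z_1,\dots,z_n$ be fixed vectors in a Hilbert space with $\|z_j-z_N\|\le\rho\le1$, and let $U(S)=F(z_S)$ for $S\neq\emptyset$. Suppose that $F$ is $C^{2m}$ near their convex hull, and that its derivatives of orders $m+1,\dots,2m$ have norm at most $L$ there. Then*
$$|\hat\phi_i-\phi_i|\le C_mL\rho^{m+1}/n,$$
*where $C_m$ depends only on $m$.*

*Proof.* Translate so that $z_N=0$. Taylor's theorem gives the decomposition of Theorem 1, with $|u_p(S)|\le L\|z_S\|^p$.

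Let $S$ be uniform of size $s$, conditioned either on $i\in S$ or on $i\notin S$. The vector $\sum_{j\in S}z_j$ has a mean of norm at most $\rho$ and total variance at most $s\rho^2$. Its expected norm is therefore at most $\rho\sqrt{s+1}$.

Exchanging one member of $S$ changes this norm by at most $2\rho$. Revealing the members one at a time thus gives a Doob martingale with increments bounded by $2\rho$. Azuma's inequality yields $\mathbb E\|z_S\|^p\le C_m\rho^ps^{-p/2}$ for $p\le2m$. Apply Theorem 1. ∎

## V. Optimality

In this section the noise is Gaussian, and $n$, $d$ and $\gamma$ are fixed. Define
$$R_{2k}=2\sum_{j=0}^k\binom{n-1}j,\qquad R_{2k+1}=B_{k+1}.$$
These are Rao's numbers [14]. Uribarri and Matakos [3, Theorem 1] show that exact valuation of all games of interaction order $p$ needs $R_p$ evaluations. We first adapt their counting argument to $V_p$. We then turn this algebraic obstruction into a lower bound for random regression data.

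### A. A Game That the Evaluations Miss

**Lemma 3.** *Let $p\ge2$, and let $Q$ be a family of fewer than $R_p$ combinations with $\emptyset\in Q$. Then some $v\in V_p$ vanishes on $Q$ and has $\phi(v)\ne0$.*

*Proof.* By (3), there are weights $\mu(S)>0$ such that every game $v$ satisfies
$$\phi_j(v)-\phi_l(v)=\sum_{S\ne\emptyset,N}\mu(S)\,(x_j-x_l)(S)\,v(S).\tag{5}$$
Put $\langle f,g\rangle=\sum_{S\ne\emptyset,N}\mu(S)|S|^{-p}f(S)g(S)$.

Suppose the lemma fails. If a polynomial $f$ in $x_1,\dots,x_n$ has degree at most $p$ and vanishes on $Q$, then $f/|S|^p\in V_p$ has zero SV. Summing the values and using (5), we get
$$f(N)=0,\qquad\langle f,x_j-x_l\rangle=0\quad\text{for all }j,l.\tag{6}$$

*Case 1: $p=2k+1$.* By dimension counting, some nonzero multilinear $q$ of degree at most $k+1$ vanishes on $Q$. Then $q(\emptyset)=q(N)=0$.

Let $W$ be the span of the functions $h\,(x_j-x_l)$ with $\deg h\le k$. For distinct $j,l\in T$, we have $x_T-x_{T\setminus\{j\}}=x_{T\setminus\{j\}}(x_j-x_l)$. So every nonconstant monomial of $q$ is congruent to $x_1$ modulo $W$. Since $q(\emptyset)=q(N)=0$, it follows that $q\in W$.

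Applying (6) to the products $f=qh$ gives $\langle q,q\rangle=0$. Hence $q=0$, a contradiction.

*Case 2: $p=2k$.* Suppose first that fewer than $R_p/2$ members of $Q$ contain client 1. Then $x_1q$ vanishes on $Q$ for some nonzero multilinear $q(x_2,\dots,x_n)$ of degree at most $k$. By (6), $q(N)=0$, so $q=\sum_{j\ge2}h_j(1-x_j)$ with $\deg h_j\le k-1$. Apply (6) to $f=x_1qh_j$, and use $x_1(x_1-x_j)=x_1(1-x_j)$. Summing over $j$ gives $\langle x_1q,q\rangle=0$, so $q=0$, a contradiction.

Otherwise, fewer than $R_p/2$ members omit client 1, and $(1-x_1)q$ vanishes on $Q$ for some such $q$. Now $q(\emptyset)=0$, so $q=\sum_{j\ge2}h_jx_j$ with $\deg h_j\le k-1$. Apply (6) to $f=(1-x_1)qh_j$, and use $(1-x_1)(x_j-x_1)=(1-x_1)x_j$. Again $q=0$. ∎

### B. Anti-concentration of the Regression Game

By scaling, take $\sigma=1$. Let $U^\circ$ equal $U$ on nonempty sets and $0$ at $\emptyset$, so that $\phi_i(U)=m_0/n+\phi_i(U^\circ)$. Put
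$$\varepsilon=t^{-1/2},\qquad G_j=(I-A_j)/\varepsilon,\qquad \xi_j=b_j/\varepsilon,\qquad Z_t=(G_j,\xi_j)_{j\in N}.$$
For bounded $Z_t$ and small $\varepsilon$,
$$U^\circ(S)=-\varepsilon^2\xi_S^\top(I-\varepsilon G_S)^{-2}\xi_S=\sum_{p\ge2}\varepsilon^py_p(S),\tag{7}$$
where the game $y_p(S)=-(p-1)\xi_S^\top G_S^{p-2}\xi_S$ lies in $V_p$.

Let $\Lambda$ be a $D$-dimensional space of linear functionals on $V_n$. The *order* of a nonzero $\lambda\in\Lambda$ is the least $p\ge2$ such that $\lambda$ does not vanish on $V_p$. The subspaces of $\Lambda$ that annihilate $V_2,V_3,\dots$ form a decreasing chain. Choose a basis $\lambda_1,\dots,\lambda_D$ adapted to this chain, with orders $o_1,\dots,o_D$. Then every nontrivial combination of basis elements of order $p$ has order $p$. Define
$$T_\varepsilon u=\big(\varepsilon^{-o_r}\lambda_r(u)\big)_{r\le D},\qquad Y_t=T_\varepsilon U^\circ .$$
Call a Borel subset of $\mathbb R^D$ *$w$-thin* if, for some direction, every line in that direction meets it in length at most $w$.

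**Lemma 4.** *For every $\eta>0$ there are $w>0$ and $t_0$ such that, for $t\ge t_0$, we have $\Pr(Y_t\in\mathcal B)\le\eta$ for*

*(a) every slab $\mathcal B$ of width at most $w$;*

*(b) every $w$-thin set $\mathcal B$, provided $d\ge D$.*

*Proof. Step 1: Convergence.* The Wishart density of $A_j$ is proportional to $\det(A)^{(t-d-1)/2}e^{-t\operatorname{tr}A/2}$. Substitute $A=I-\varepsilon G$. Up to a factor independent of $G$, this converges locally uniformly to $e^{-\operatorname{tr}G^2/4}$. By the central limit theorem, $G_j$ converges in law to the Gaussian with this density, so the normalizing factors converge too. Given $G_j$, the vector $\xi_j$ is $\mathcal N(0,I-\varepsilon G_j)$. Hence the density of $Z_t$ converges locally uniformly to that of a nondegenerate Gaussian vector $Z$.

Write $Y_t=\Psi_\varepsilon(Z_t)$. By (7) and analyticity, $\Psi_\varepsilon$ converges in $C^1$ on compact sets to the polynomial map
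$$\Psi_0=\big(\lambda_r(y_{o_r})\big)_{r\le D}.$$

*Step 2: The components of $\Psi_0$ and the constant $1$ are linearly independent.* By restriction to one feature, it suffices to treat $d=1$. The coefficient of $\xi_{i_1}\xi_{i_2}G_{i_3}\cdots G_{i_p}$ in $y_p$ is a nonzero multiple of $x_{\{i_1,\dots,i_p\}}/|S|^p$. Indices may repeat, so these coefficients span $V_p$. Thus, if $\lambda$ has order $p$, then $\lambda(y_p)$ is a nonzero homogeneous polynomial of degree $p$. The claim follows from the choice of basis.

*Step 3: Proof of (a).* The vector $Y_t$ converges in law to $\Psi_0(Z)$. By Step 2, this limit gives probability zero to every affine hyperplane. If (a) failed, there would be $t_l\to\infty$ and slabs of width at most $1/l$ and probability above $\eta$. By tightness, a subsequence of their central hyperplanes would converge. The limit hyperplane would have positive probability under $\Psi_0(Z)$, a contradiction.

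*Step 4: If $d\ge D$, the Jacobian of $\Psi_0$ has rank $D$ almost everywhere.* Let $\psi$ be the map $\Psi_0$ for $d=1$. Its partial derivative vectors, taken over all points, span $\mathbb R^D$. Otherwise a nontrivial combination of its components would be constant, contrary to Step 2. Choose $D$ points that supply $D$ independent such vectors.

When all $G_j$ are diagonal, $\Psi_0$ is the sum of $d$ copies of $\psi$ in separate variables. Placing $D$ of the copies at the chosen points gives rank $D$. So some $D\times D$ minor is a nonzero polynomial.

*Step 5: Proof of (b).* At a point of full rank, append coordinate functions to $\Psi_0$ to obtain a map with invertible derivative. Append the same coordinates to $\Psi_\varepsilon$. On a small ball, and for all small $\varepsilon$, the derivatives of these maps are uniformly close to one invertible matrix. The maps are therefore injective there, with Jacobian determinants bounded away from zero and with uniformly bounded images.

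Finitely many such balls contain $Z_t$ with probability at least $1-\eta/2$ for all large $t$. On each ball, change variables and integrate out the appended coordinates. It follows that, on this event, $Y_t$ has a density bounded by some $M$ and supported in the ball of radius $M$, with $M$ independent of $t$.

A $w$-thin set meets that ball in volume at most $w(2M)^{D-1}$. Choose $w$ so that $Mw(2M)^{D-1}\le\eta/2$. ∎

### C. The Lower Bound

**Theorem 3.** *Let $p\ge2$ and $\gamma<R_p$. For every $\eta\in(0,1)$ there are $c>0$ and $t_0$, depending only on $n,d,\gamma,p,\eta$, such that for $t\ge t_0$,*
$$\Pr\Big(\max_i|\hat\phi_i-\phi_i|>c\,\sigma^2t^{-p/2}\Big)\ge1-\eta$$
*holds for*

*(a) every linear algorithm with budget $\gamma$;*

*(b) every adaptive randomized algorithm with budget $\gamma$, provided $d\ge\gamma$.*

*The algorithm may know $n,d,t,\sigma$ and $m_0$.*

*Proof.* Take $\sigma=1$ and condition on the algorithm's random seed. Fix a family $Q\ni\emptyset$ with $|Q|\le\gamma$. Whenever the algorithm evaluates exactly $Q$, its output is a fixed Borel function $h$ of $(U(S))_{S\in Q}$. In case (a), $h$ is affine.

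By Lemma 3, choose $v\in V_p$ that vanishes on $Q$ and has $\phi_i(v)=1$ for some $i$. Let $\Lambda$ be spanned by $\phi_i$ and the evaluations at the nonempty members of $Q$. Then $D\le\gamma$. Functionals of order above $p$ annihilate $v$, so
$$0<\|T_\varepsilon v\|\le C_Q\,\varepsilon^{-p}$$
for a constant $C_Q$ independent of $t$.

Both the evaluated utilities and $\phi_i$ are affine functions of $Y_t$. Replacing $Y_t$ by $Y_t+r\,T_\varepsilon v$ leaves the evaluated utilities unchanged and increases $\phi_i$ by $r$. Hence the condition $|h_i-\phi_i|\le c\varepsilon^p$ confines $Y_t$ to a $2cC_Q$-thin set. In case (a), this set is a slab of width at most $2cC_Q$.

There are at most $2^{2^n}$ families $Q$. By Lemma 4, for small $c$ and large $t$, each of these events has probability at most $\eta\,2^{-2^n}$, uniformly in $h$. A union bound finishes the proof. ∎

**Takeaways.** The following hold for the algorithms covered by Theorem 3.

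- For $\Gamma_m\le\gamma<R_{m+1}$, the optimal expected error is $\Theta(t^{-(m+1)/2})$, and SNSI attains it.
- The least budget that achieves error $o(t^{-m/2})$ lies between $R_m$ and $\Gamma_m$. Their ratio is $1+O(1/n)$ for fixed $m$.
- Fewer than $2n$ evaluations cannot beat the rate $1/t$, whereas $2n+2$ evaluations give $t^{-3/2}$.

**The normalization is essential.** Let $m\le n-2$. Consider a linear rule with fixed weights that reads the same combinations as SNSI and is exact on games of interaction order $m$, meaning polynomials of degree at most $m$ in the $x_j$. The end-layer rules of [3] are examples.

Let $P$ be the polynomial of degree less than $m$ that interpolates $s^{-2}$ on $J$. The games $(x_1-x_2)P(|S|)$ and $(x_1-x_2)/|S|^2$ agree on every evaluated combination. By the remainder formula, $s^{-2}-P(s)$ has one strict sign on all missing strata. So (5) shows that the two games have different SVs.

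The rule is exact on the first game, so it errs on the second, which lies in $V_2$. For some client, its error functional therefore has order 2. Lemma 4(a) then shows that its error is $\Omega(1/t)$, however large $m$ is.

### D. Exact Recovery in Low Dimension

Theorem 3(b) cannot hold without a condition on $d$.

**Theorem 4.** *Let $t\ge d$ and $\ell=nd(d+3)/2$. There is a fixed family of at most $1+\ell\log_2(12d)$ combinations such that, almost surely, each $\phi_i$ equals a fixed rational function of their utilities.*

*Proof.* For $S\neq\emptyset$,
$$U(S)=-\|\operatorname{adj}(A_S)b_S\|^2/\det(A_S)^2$$
is a ratio of polynomials of degree $2d$ in the $\ell$ free entries of $(A_j,b_j)_{j\in N}$. Let $\mathbb K$ be the field generated by these utilities over $\mathbb R$.

Choose utilities $f_1,\dots,f_r$ that form a transcendence basis of $\mathbb K$. Then adjoin utilities $g_1,\dots,g_h$, each outside the field generated so far, until $\mathbb K$ is reached. The $2^h$ squarefree products of the $g_j$ are linearly independent over $\mathbb R(f_1,\dots,f_r)$.

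Extend $f_1,\dots,f_r$ by coordinate functions to a transcendence basis $f_1,\dots,f_\ell$ of the full rational function field. The added coordinates are algebraically independent over $\mathbb K$. Hence, for every integer $L\ge1$, the products $f^ag^b$ with $a\in\{0,\dots,L\}^\ell$ and $b\in\{0,1\}^h$ are linearly independent over $\mathbb R$.

Multiplying by a common denominator turns these products into polynomials of degree at most $2d(\ell L+h)$. Therefore
$$2^h(L+1)^\ell\le\binom{2d(\ell L+h)+\ell}{\ell}.$$
Letting $L\to\infty$ gives $2^h\le(2d\ell)^\ell/\ell!\le(6d)^\ell$. Thus $r+h\le\ell\log_2(12d)$.

Finally, $\phi_i+U(\emptyset)/n$ lies in $\mathbb K$, so it is a rational expression in the chosen utilities. Its denominator is almost surely nonzero, because $(A_j,b_j)_{j\in N}$ has a density. ∎

This is an existence result. It does not bound the size or the numerical sensitivity of the recovery formula.

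## VI. Related Work

### A. Shapley Value Approximation

Stratified SVARM [8], Adalina [9] and PolySHAP [10] estimate the SV of general games by sampling or regression. Hu and Wang [4] use small and large combinations to obtain exact values at bounded interaction order.

The closest work on this side is by Uribarri and Matakos [3], who give the end-layer rules and the lower bound $R_p$ for that class. We use their choice of combinations, and Lemma 3 follows their counting strategy. Our additions are the size-normalized weights, the statistical error bounds, and the passage to a lower bound for Gaussian data.

Cancelling successive powers of an inverse sample size is the classical idea behind Richardson extrapolation and the higher-order jackknife [13].

### B. Structure in Data Valuation

Wei et al. [1] and Watson et al. [11] exploit the decay of marginal contributions with combination size. Covert et al. [12] fit power laws to this decay. DU-Shapley [7] gives guarantees for utilities governed by an effective sample size.

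Tamine et al. [6] identify a leading term with error $O(1/n)$ for smooth functions of a mean embedding. Corollary 1 gives $O(\rho^{m+1}/n)$, but it requires more smoothness and equal dataset sizes. SCALE [5] uses first- and second-order Taylor expansions computed from model derivatives. SNSI reaches higher orders from utility values alone.

## VII. Conclusion

We replaced the $O(1/t)$ bias guarantee of IPSS with a bound on the realized error whose exponent grows with the budget. The exponent is optimal outside the ranges $R_m\le\gamma<\Gamma_m$, among linear algorithms in every dimension and among all algorithms when $d\ge\gamma$.

The results are theoretical and, like the analysis in [1], assume equal dataset sizes and exact training. The interpolation weights can amplify training noise, and SNSI need not assign exactly zero to a null player. Optimality concerns $t\to\infty$ with $n$, $d$ and $\gamma$ fixed. Sampling may be preferable when $n$ is very large relative to $t$.
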